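# On Marginal Sliced Inverse Regression Without the Linear Conditional Mean: A Hall–Li Theorem for Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature selection by sliced inverse regression (SIR) rests on the linear conditional mean assumption. This assumption is usually defended by the theorem of Hall and Li that it nearly holds for most directions, but that theorem is silent about sparse directions. We ask what holds for most *active sets*. Linearity can fail for almost all of them. What holds instead is that each of the $p$ predictors is related to the active predictors through only one of them. We prove this under an Efron–Stein inequality for active sets of size $o(\sqrt p)$, and this range is sharp. We also prove it for every log-concave design with well-conditioned covariance, for sizes up to a power of $p$. Two consequences follow for most active sets, uniformly over link functions. Marginal SIR is selection consistent once the regressions between pairs of predictors are linear. A pairwise version of marginal SIR is selection consistent with no linearity at all, and its sample size is of optimal order for categorical predictors.

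*Key words and phrases.* Efron–Stein inequality, linear conditional mean, log-concavity, model-free variable selection, sliced inverse regression.

## 1. Introduction

Let $Y$ be a response and $\mathbf x=(X_1,\dots,X_p)^T$ a predictor with covariance $\Sigma$. Model-free variable selection looks for a small active set $\mathcal A$ with $Y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal A}$. Sliced inverse regression [Li (1991)] is attractive for this task because it uses only the means of $\mathbf x$ within slices of $Y$. Yu, Dong and Shao (2016) took the diagonal entries $m_k$ of the SIR kernel matrix as marginal utilities. They proved that thresholding estimates of $m_k$ recovers $\mathcal A$ when $p$ is exponential in a power of the sample size $n$.

The utilities vanish outside $\mathcal A$ because of the linear conditional mean (LCM) assumption. For selection, what matters is that $E(\mathbf x\mid\mathbf x_{\mathcal A})$ be linear. LCM or normality also underlies Jiang and Liu (2014), Neykov, Lin and Liu (2016) and Lin, Zhao and Liu (2019). The remedies of Cook and Nachtsheim (1994) and Li and Dong (2009) are designed for small $p$. Lee, Li and Zhao (2016) avoid LCM by replacing conditional independence with an additive version of it.

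In support of LCM, Yu, Dong and Shao (2016) cite Diaconis and Freedman (1984) and Hall and Li (1993). These results, and their refinements by Leeb (2013) and Steinberger and Leeb (2018), concern most subspaces under the rotation invariant measure. Sparse subspaces have measure zero. We therefore ask the question that variable selection needs: *what does $E(\mathbf x\mid\mathbf x_{\mathcal A})$ look like for most sets $\mathcal A$ of a given size $a$, and is that enough for selection consistency?*

It need not be close to linear. There is a strongly log-concave design with $\Sigma=I_p$ for which almost every small active set admits a response where marginal SIR ranks $a$ irrelevant predictors above all the active ones. The correct statement concerns additivity. If $\mathbf x$ and its conditional laws satisfy the Efron–Stein inequality with constant $\kappa$, we prove that

$$
\operatorname*{Ave}_{|\mathcal A|=a}\;E\Big|E(\mathbf x\mid\mathbf x_{\mathcal A})-\sum_{j\in\mathcal A}E(\mathbf x\mid X_j)\Big|^2\le \frac{17\kappa^2a^2}{p}. \tag{1.1}
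$$

The left-hand side sums over all $p$ coordinates, and the order $a^2/p$ is attained. Moreover, only one term of the inner sum matters in each coordinate, so each predictor is a proxy for a single active predictor. We prove this single proxy property, in total variation, for well-conditioned log-concave designs as well. The exceptional active sets depend only on the design, and in ultrahigh dimension they form a fraction at most $p^{-1+o(1)}$. Outside them we obtain selection consistency without LCM and without smoothness of the link.

The closest probabilistic result we know is that of Arnese and Lacker (2026) on the approximate independence of typical marginals $\mathbf x_{\mathcal A}$. They too apply a tensorization inequality to conditional laws. Selection needs more, because one of the other $p-a$ predictors may track an interaction between independent active ones. Example 3 gives a design whose typical marginals are exactly independent while our conclusion fails. Excluding this for all predictors at once requires a bound of second order in $a/p$. Studying a typical support is familiar from linear models; see Candès and Plan (2009).

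Section 2 states the single proxy theorems. Section 3 applies them to marginal SIR, and Section 4 develops pairwise marginal SIR. Section 5 contains three examples that delimit the results, and Section 6 discusses what remains open. The theorems are proved in the Appendix.

## 2. The principle of a single proxy

We take $E(X_k)=0$, $\operatorname{Var}(X_k)=1$, $\Sigma=(\sigma_{kj})$ and $1\le a\le p/2$. The Euclidean and Frobenius norms are written $|\cdot|$, and $\|Z\|=(E|Z|^2)^{1/2}$. For nonrandom arrays, $\|\cdot\|_{\rm op}$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the operator norm, the largest absolute entry and the largest absolute column sum. For a function $Z$ of $\mathbf x$, put $Z_S=E(Z\mid\mathbf x_S)$ and $Z_j=E(Z\mid X_j)$.

We call $Y$ a *response on* $\mathcal A$ if $Y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal A}$. The slices $J_1,\dots,J_H$ are fixed, $I_\ell=I(Y\in J_\ell)$, and $p_\ell=E(I_\ell)\ge p_{\min}>0$. Unless stated otherwise, constants $c$ and $C$ depend only on $H$, $p_{\min}$ and the number $\lambda$ in (C2) below.

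Each predictor has a *dictionary* $\boldsymbol\psi_k$, a vector of at most $L$ functions of $X_k$ with mean zero and identity covariance. The *linear dictionary* is $\boldsymbol\psi_k=X_k$. Let $\Gamma_{kj}=E(\boldsymbol\psi_k\boldsymbol\psi_j^T)$ and $\mathcal Z_k=\{v^T\boldsymbol\psi_k:|v|=1\}$.

**Definition 2.1.** The set $\mathcal A$ is *$\varepsilon$-regular* if there is a map $\pi:\{1,\dots,p\}\to\mathcal A$, equal to the identity on $\mathcal A$, such that for every $k$,

$$
\sup_{Z\in\mathcal Z_k}E|Z_{\mathcal A}-Z_{\pi(k)}|\le\varepsilon,
\qquad
\sum_{i\in\mathcal A\setminus\pi(k)}\|\Gamma_{ki}\|_{\rm op}^2\le\varepsilon^2. \tag{2.1}
$$

We write $\operatorname{Irr}(a,\varepsilon)$ for the fraction of sets of size $a$ that are not $\varepsilon$-regular.

Regularity does not involve $Y$. The link function may therefore be chosen adversarially after $\mathcal A$ is known. Our first condition is the following.

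(C1) There is $\kappa\ge1$ such that, for every $S$ and every square integrable $F=F(\mathbf x)$,
$$E\operatorname{Var}(F\mid\mathbf x_S)\le\kappa\sum_{i\notin S}E\operatorname{Var}(F\mid\mathbf x_{-i}).$$

Here $\mathbf x_{-i}$ omits $X_i$. Independent predictors satisfy (C1) with $\kappa=1$. A density $e^{-V}$ with $\alpha I_p\preceq\nabla^2V\preceq\beta I_p$ satisfies it with $\kappa=\beta/\alpha$, by the variance form of Theorem 3.1 of Ascolani, Lavenant and Zanella (2024). An Ising law proportional to $\exp(x^TJx/2+h^Tx)$ with $0\preceq J\prec I_p$ satisfies it with $\kappa=(1-\|J\|_{\rm op})^{-1}$ [Eldan, Koehler and Zeitouni (2022)]. Both families are closed under conditioning. The condition is unchanged by one-to-one transformations of individual predictors, and it requires no sparse dependence graph.

**Theorem 2.1.** *Assume* (C1).

(a) *For every square integrable $Z=Z(\mathbf x)$ with mean zero,*
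$$\operatorname*{Ave}_{|\mathcal A|=a}\Big\|Z_{\mathcal A}-\sum_{j\in\mathcal A}Z_j\Big\|^2\le17\kappa^2(a/p)^2\|Z\|^2 .$$

(b) *For $0<\varepsilon\le1$, $\operatorname{Irr}(a,\varepsilon)\le84\kappa^4L^2a^2/(p\varepsilon^4)$.*

Summing part (a) over $Z=X_1,\dots,X_p$ gives (1.1). By part (b), for fixed $\kappa$, $L$ and $\varepsilon$, almost all sets are regular when $a=o(\sqrt p)$. Example 2 shows that this range cannot be enlarged.

A log-concave law, such as the uniform law on a convex body, need not satisfy (C1) with a moderate $\kappa$. We treat such laws under the following conditions.

(C2) The eigenvalues of $\Sigma$ lie in $[1/\lambda,\lambda]$.

(C3) The predictor $\mathbf x$ has a log-concave density.

(C4) There is $K\ge 1$ such that $E\exp(Z^2/K^2)\le2$ for all $k$ and all $Z\in\mathcal Z_k$.

**Theorem 2.2.** *Assume* (C2) *and* (C3), *and let $0<\eta,\varepsilon\le1$.*

(a) *All but a fraction $C(\log p)^2(a/\eta)^{18}/p$ of the sets of size $a$ admit a map $\pi$ into $\mathcal A$, equal to the identity on $\mathcal A$, with the following property. For every $k$, replacing $\mathbf x_{\mathcal A\setminus\pi(k)}$ by an independent copy changes the law of $\mathbf x_{\mathcal A\cup k}$ by at most $\eta$ in total variation.*

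(b) *If* (C4) *also holds, then $\operatorname{Irr}(a,\varepsilon)\le C(\log p)^2(aK^2/\varepsilon)^{36}/p$.*

We have not optimized the exponents. Suppose that $\log p\asymp n^\xi$ for some $\xi>0$, and that $a$, $L$, $K$, $\kappa$ and $1/\varepsilon$ are at most polynomial in $n$. Then both theorems give $\operatorname{Irr}(a,\varepsilon)\le p^{-1+o(1)}$. In particular, $\varepsilon$ may be taken far below the sampling error.

## 3. Marginal SIR with linear pairwise regressions

This section uses the linear dictionary. Let $\mathbf u_\ell=E(\mathbf xI_\ell)$ and $\boldsymbol\alpha_\ell=\Sigma^{-1}\mathbf u_\ell$. The marginal SIR utility and the marginal independence SIR utility of Yu, Dong and Shao (2016) are

$$m_k=\sum_{\ell=1}^H\alpha_{\ell,k}^2/p_\ell,\qquad m_k^I=\sum_{\ell=1}^Hu_{\ell,k}^2/p_\ell .$$

We keep their condition on the precision matrix.

(C5) $\|\Sigma^{-1}\|_1\le f$.

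For a regular set, the curvature of the relevant pairwise regressions is measured by
$$\nu_{\mathcal A}=\max_kE\big|E(X_k\mid X_{\pi(k)})-\sigma_{k\pi(k)}X_{\pi(k)}\big| .$$

**Proposition 3.1.** *Assume* (C2) *and* (C5), *and let $\mathcal A$ be $\varepsilon$-regular.*

(a) *Every response on $\mathcal A$ satisfies*
$$\max_k\big|m_k^{1/2}-(m_k^I)^{1/2}I(k\in\mathcal A)\big|\le Cf(\nu_{\mathcal A}+\varepsilon).$$

(b) *Some binary response on $\mathcal A$ satisfies $(\sum_{k\notin\mathcal A}m_k)^{1/2}\ge\nu_{\mathcal A}/(4\sqrt\lambda)-2\varepsilon$.*

PROOF. Let $\boldsymbol\beta_\ell$ agree with $\mathbf u_\ell$ on $\mathcal A$ and vanish elsewhere. Fix $k$ and put $j=\pi(k)$. Conditional independence gives $u_{\ell,k}=E\{E(X_k\mid\mathbf x_{\mathcal A})I_\ell\}$, so $|u_{\ell,k}-\sigma_{kj}u_{\ell,j}|\le\varepsilon+\nu_{\mathcal A}$. Since $|\mathbf u_\ell|\le\sqrt\lambda$, (2.1) also gives $|\sum_{i\in\mathcal A\setminus j}\sigma_{ki}u_{\ell,i}|\le\sqrt\lambda\,\varepsilon$. Hence

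$$\|\mathbf u_\ell-\Sigma\boldsymbol\beta_\ell\|_\infty\le\nu_{\mathcal A}+2\sqrt\lambda\,\varepsilon. \tag{3.1}$$

Multiplying by $\Sigma^{-1}$ proves (a).

For (b), let $k$ attain $\nu_{\mathcal A}$, and put $j=\pi(k)$ and $Z=X_k-\sigma_{kj}X_j$. Take $\Pr(Y\in J_1\mid\mathbf x)=1/2+\operatorname{sgn}(Z_j)/4$. With $\mathbf w=E(Z\mathbf x)$, we have $\nu_{\mathcal A}/4=E(ZI_1)=\mathbf w^T\boldsymbol\alpha_1$. Both $|\mathbf w|$ and $|\boldsymbol\alpha_1|$ are at most $\sqrt\lambda$. Also $w_j=0$ and $w_i=\sigma_{ki}-\sigma_{kj}\sigma_{ji}$, so $|\mathbf w_{\mathcal A}|\le2\varepsilon$. Thus $\nu_{\mathcal A}/4\le\sqrt\lambda(2\varepsilon+|\boldsymbol\alpha_{1,\mathcal A^c}|)$. The inequality $m_k\ge\alpha_{1,k}^2$ completes the proof. □

For most active sets, then, LCM reduces to linearity of the regressions in the scatterplot matrix, and this requirement cannot be dropped. When it holds, the two utilities nearly agree on $\mathcal A$. The cancellation in Example 1 of Yu, Dong and Shao (2016) is in this sense atypical.

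Given $n$ independent observations, let $\hat\Sigma$, $\hat{\mathbf u}_\ell$ and $\hat p_\ell$ be the sample averages of $\mathbf x\mathbf x^T$, $\mathbf xI_\ell$ and $I_\ell$. Their Dantzig estimator $\hat{\boldsymbol\alpha}_\ell$ minimizes $\|\boldsymbol\vartheta\|_1$ subject to $\|\hat\Sigma\boldsymbol\vartheta-\hat{\mathbf u}_\ell\|_\infty\le\varpi_n$, and $\hat m_k=\sum_\ell\hat\alpha_{\ell,k}^2/\hat p_\ell$.

**Theorem 3.1.** *Assume* (C2), (C4) *and* (C5), *and suppose that every $E(X_k\mid X_j)$ is linear in $X_j$. Let $\mathcal A$ be $n^{-1/2}$-regular, and let $Y$ be a response on $\mathcal A$ with $\min_{k\in\mathcal A}m_k^I\ge\delta$. There are constants $C_1,C_2$, depending also on $K$, such that if $\varpi_n=C_1(a\log p/n)^{1/2}$ and $n\delta\ge C_2f^2a\log p$, then*
$$\Pr\big(\{k:\hat m_k\ge\delta/4\}=\mathcal A\big)\ge1-C/p .$$

For binary predictors, pairwise linearity is automatic.

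## 4. Pairwise marginal SIR

On a regular set, the apparent effect of an inactive predictor disappears after adjusting for one other predictor. This suggests trying every such adjustment. Let $\mathbf y=(I_\ell/\sqrt{p_\ell})_{\ell\le H}$ and $U_k=E(\boldsymbol\psi_k\mathbf y^T)$, so that $|U_k|^2\le H$. We define the *pairwise marginal SIR utility* as

$$m_k^\circ=\min_{j\ne k}|U_k-\Gamma_{kj}U_j|^2. \tag{4.1}$$

Conditioning on one variable at a time also occurs in the PC-simple algorithm for linear models [Bühlmann, Kalisch and Maathuis (2010)]. Our point is that no larger conditioning set is needed, whatever the link. We must exclude near duplicates.

(C6) There is $\rho<1$ such that $\|\Gamma_{kj}\|_{\rm op}\le\rho$ for all $k\ne j$.

Condition (C1) implies (C6) with $\rho^2=1-1/\kappa$. Indeed, for $Z\in\mathcal Z_k$ we have $1\le\kappa E\operatorname{Var}(Z\mid\mathbf x_{-k})\le\kappa(1-\|Z_j\|^2)$.

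A finite dictionary introduces the bias

$$b=\max_{k\le p,\ j\in\mathcal A}|E(\boldsymbol\psi_k\mathbf r_j^T)|,\qquad \mathbf r_j=E(\mathbf y\mid X_j)-E(\mathbf y)-U_j^T\boldsymbol\psi_j .$$

Each $\mathbf r_j$ is the approximation error for a function of one variable.

**Proposition 4.1.** *Assume* (C6). *Let $\mathcal A$ be $\varepsilon$-regular and let $Y$ be a response on $\mathcal A$. Then*
$$(m_k^\circ)^{1/2}\le b+C\varepsilon\quad(k\notin\mathcal A),\qquad (m_k^\circ)^{1/2}\ge(1-\rho^2)|U_k|-b-C\varepsilon\quad(k\in\mathcal A).$$

PROOF. We have $U_k=E\{E(\boldsymbol\psi_k\mid\mathbf x_{\mathcal A})\mathbf y^T\}$ and $E\{E(\boldsymbol\psi_k\mid X_j)\mathbf y^T\}=\Gamma_{kj}U_j+E(\boldsymbol\psi_k\mathbf r_j^T)$. Applying (2.1) to each of the $H$ columns gives

$$|U_k-\Gamma_{k\pi(k)}U_{\pi(k)}|\le b+C\varepsilon\quad\text{for every }k. \tag{4.2}$$

This proves the first claim. Now let $k\in\mathcal A$ and $j\ne k$. If $\pi(j)=k$, then (4.2) for $j$ shows that $U_k-\Gamma_{kj}U_j$ is within $b+C\varepsilon$ of $(I-\Gamma_{kj}\Gamma_{jk})U_k$, whose norm is at least $(1-\rho^2)|U_k|$. If $\pi(j)\ne k$, then $\|\Gamma_{kj}\|_{\rm op}\le\varepsilon$ by (2.1), so $|U_k-\Gamma_{kj}U_j|\ge|U_k|-\sqrt H\varepsilon$. □

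To estimate (4.1), center and orthonormalize each dictionary in the sample, and replace expectations by averages. The resulting $\hat m_k^\circ$ depends only on the spaces spanned by the dictionaries and the constants. No $p\times p$ matrix is inverted.

**Theorem 4.1.** *Assume* (C4) *and* (C6). *Let $\mathcal A$ be $\varepsilon$-regular, and let $Y$ be a response on $\mathcal A$ with $\min_{k\in\mathcal A}|U_k|^2\ge\delta$. There is a constant $C_0$ such that, whenever*

$$C_0\{b^2+\varepsilon^2+K^4(L+\log p)/n\}\le\gamma\le(1-\rho^2)^2\delta/4, \tag{4.3}$$

*we have*

$$\Pr\big(\{k:\hat m_k^\circ\ge\gamma\}=\mathcal A\big)\ge1-C/p. \tag{4.4}$$

In two broad cases the design alone controls $b$. In the next theorem the constants may also depend on $\kappa$, $p_0$ and $\rho$.

**Theorem 4.2.** *Let $0<\delta\le1$. In each case below,* (4.4) *holds for every nonexceptional $\mathcal A$ and every response on $\mathcal A$ with $\min_{k\in\mathcal A}m_k^I\ge\delta$.*

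(a) *Assume* (C1), *and suppose that the predictors are categorical, each level having probability at least $p_0>0$. Let the dictionaries span the centered level indicators. Take $\gamma=\delta/(4\kappa^2)$ and $n\ge C\delta^{-1}\log p$. The exceptional fraction is at most $Ca^2/(p\delta^2)$.*

(b) *Assume* (C2) *and* (C3). *Let $L=\lceil C_1\delta^{-5/2}\rceil$ for a large constant $C_1$, and slice each predictor into $L+1$ intervals with probabilities in $[1/(2L),2/L]$. Let the dictionaries span the centered slice indicators, and assume* (C6). *Take $\gamma=(1-\rho^2)^2\delta/16$ and $n\ge C\delta^{-9}\log p$. The exceptional fraction is at most $C(\log p)^2(a/\delta^3)^{36}/p$.*

Apart from the lower bound on slice probabilities, the only requirement on the response is the lower bound on $m_k^I$. From such a bound Yu, Dong and Shao (2016) obtain screening consistency. Here it gives exact selection, without LCM, coverage of the central space, or (C5). The sample size in part (a) has optimal order, even on average over active sets.

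**Proposition 4.2.** *Let the predictors be independent symmetric signs, and let $a\delta\le1/50$. Every $\mathcal A$ carries a binary response with $\min_{k\in\mathcal A}m_k^I\ge\delta$ such that the error probability of any selector, averaged over $\mathcal A$, is at least $1-(100n\delta+\log2)/\log(p-a+1)$.*

PROOF. Put $\theta^2=50\delta$ and $\Pr(Y=1\mid\mathbf x)=1/2+\sin(\theta\sum_{j\in\mathcal A}X_j)/4$. Since $a\theta^2\le1$, each $k\in\mathcal A$ has $m_k^I=\sin^2\theta\cos^{2a-2}\theta/4\ge\theta^2/50$. Exchanging one active index changes the success probability by at most $\theta/2$, so the Kullback–Leibler divergence per observation is at most $2\theta^2$. Reveal $a-1$ randomly chosen active indices and apply Fano's inequality to the last one. □

## 5. Three examples

Let $\varphi$ be the standard normal density, let $\theta>0$ be a small constant, and put $g(u)=\cos u-e^{-1/2}$. In all three examples every predictor is standard normal and $\Sigma=I_p$. In the first two, the Hessian of the negative log density is within $O(\theta)$ of $I_p$, so (C1) and (C3) both hold.

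EXAMPLE 1 (Linearity can fail for almost every active set). Let the predictors form independent pairs $(V,W)$ with density
$$\varphi(v)\varphi(w)\{1+\theta g(v)\sin w+\theta g(w)\sin v\}.$$
Then $E(W\mid V)=\theta e^{-1/2}g(V)$, and symmetrically. All but a fraction $a^2/p$ of the active sets contain no complete pair. For such a set, take
$$\Pr(Y\in J_1\mid\mathbf x)=\frac12+\frac1{8a}\sum_{j\in\mathcal A}\{g(X_j)+\tau\sin X_j\},\qquad 0<\tau<\theta E g^2(V),$$
with two slices. Each active predictor has $8ae^{1/2}u_{1,k}=\tau$, whereas its inactive partner has $8ae^{1/2}u_{1,k}=\theta Eg^2(V)$. Both $m_k$ and $m_k^I$ therefore rank every partner above every active predictor. With dictionaries spanned by $g$ and $\sin$ we have $b=0$, and Theorem 4.1 applies.

EXAMPLE 2 (The range $a=o(\sqrt p)$ is sharp). Let the predictors form independent triples with density $\varphi(u)\varphi(v)\varphi(w)(1+\theta\sin u\sin v\sin w)$. They are pairwise independent. If $\mathcal A$ contains $i$ and $j$ but not the third member $k$ of their triple, then
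$$E(X_k\mid\mathbf x_{\mathcal A})=\theta e^{-1/2}\sin X_i\sin X_j .$$
Such a set is not $\varepsilon$-regular for the linear dictionary and small fixed $\varepsilon$.

For uniformly drawn $\mathcal A$ with $a\ge2$, the number $N$ of these triples satisfies
$$EN=\frac{a(a-1)(p-a)}{(p-1)(p-2)}\asymp\frac{a^2}p,\qquad EN(N-1)\le\{1+O(1/p)\}(EN)^2 .$$
The left-hand side of (1.1) is a constant multiple of $EN$. The inequality $\Pr(N>0)\ge(EN)^2/EN^2$ gives $\operatorname{Irr}(a,\varepsilon)\ge c\min(1,a^2/p)$. It also gives $\operatorname{Irr}(a,\varepsilon)\to1$ when $a^2/p\to\infty$.

EXAMPLE 3 (Independent marginals are not enough). Index $p=2^m-1$ predictors by the nonzero elements of $\mathbb F_2^m$. Given a uniform $\zeta\in\mathbb F_2^m$, let them be independent with densities $\varphi(u)\{1+\theta(-1)^{k\cdot\zeta}\sin u\}$. Then $|\mathbf x|^2\sim\chi_p^2$, so the conditions of Diaconis and Freedman (1984) hold.

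For fixed $a\ge2$, almost every $\mathcal A$ is linearly independent, and then $\mathbf x_{\mathcal A}$ is exactly $N(0,I_a)$. Yet for distinct $i,j$ in such a set,
$$E(X_{i+j}\mid\mathbf x_{\mathcal A})=\theta^3e^{-1/2}\sin X_i\sin X_j,$$
while $X_{i+j}$ is independent of each single active predictor. Thus almost no set is $\varepsilon$-regular for small fixed $\varepsilon$.

## 6. Discussions

For dense directions, high dimension makes conditional means linear. For active sets, it makes them univariate, and this is enough for model-free selection.

Like the theorem of Hall and Li, ours cannot certify a particular active set. Sets that contain strongly dependent predictors are among the exceptional ones. The proof of Theorem 2.1 allows vector-valued $X_k$, so known groups of predictors can be treated as units. Designs with a strong common factor are not covered. Nor are active predictors with no marginal effect on the slices, such as those entering only through a pure interaction. We do not know whether the range $a=o(\sqrt p)$ extends to all log-concave designs, and we do not claim that the power of $\delta$ in Theorem 4.2(b) is optimal. The finite sample behavior of pairwise marginal SIR has not been studied here.

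## Appendix: Proofs of theorems

We write $S+i$ for $S\cup\{i\}$ and $\langle F,G\rangle=E(FG)$.

The implication from (C1) to (A.2) below is known in the theory of spectral independence [Anari et al. (2024)]. Revealing coordinates one at a time is standard there [Alev and Lau (2020)]. Applying a variance inequality twice is the idea behind higher order concentration bounds; see, for example, Adamczak and Wolff (2015).

**PROOF OF THEOREM 2.1.** Take $\|Z\|=1$ and fix $S$. Until Step 3, sums run over indices outside $S$.

*Step 1: first differences.* If $F_j$ is a function of $\mathbf x_{S+j}$ for each $j$, then (C1) gives

$$E\operatorname{Var}\Big(\sum_jF_j\,\Big|\,\mathbf x_S\Big)\le\kappa\sum_j\|F_j\|^2. \tag{A.1}$$

Let $d_j=Z_{S+j}-Z_S$ and $G=\sum_jd_j$, so that $G_S=0$. Then
$$\sum_j\|d_j\|^2=\langle Z,G\rangle\le\|G\|\le\Big(\kappa\sum_j\|d_j\|^2\Big)^{1/2}.$$
Hence

$$\sum_j\|Z_{S+j}-Z_S\|^2\le\kappa\|Z\|^2,\qquad\|G\|\le\kappa. \tag{A.2}$$

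*Step 2: second differences.* For $i\ne j$, put
$$w_{ij}=Z_{S+i+j}-Z_{S+i}-Z_{S+j}+Z_S,\qquad W=\sum_{i<j}w_{ij},\qquad D(S)=\langle Z,W\rangle .$$
Conditional expectations are orthogonal projections, so
$$\langle Z,w_{ij}\rangle=\|Z_{S+i+j}\|^2-\|Z_{S+i}\|^2-\|Z_{S+j}\|^2+\|Z_S\|^2$$
and $\|w_{ij}\|^2=\langle Z,w_{ij}\rangle+2\langle d_i,d_j\rangle$. By (A.2),

$$\sum_{i<j}\|w_{ij}\|^2\le D(S)+\kappa^2. \tag{A.3}$$

Let $T_i=\sum_{j\ne i}w_{ij}$. We have $W_S=0$, and $W-T_i$ does not involve $X_i$. Condition (C1) therefore gives
$$\|W\|^2\le\kappa\sum_i\|T_i\|^2=\kappa\sum_i\big\{E\operatorname{Var}(T_i\mid\mathbf x_{S+i})+\|E(T_i\mid\mathbf x_{S+i})\|^2\big\}.$$
By (A.1) for $S+i$, together with (A.3), the variance terms sum to at most $2\kappa\{D(S)+\kappa^2\}$. Next, $E(T_i\mid\mathbf x_{S+i})=d_i-G_{S+i}$. Applying the first bound of (A.2) to $G$, we find
$$\sum_i\|d_i-G_{S+i}\|^2=\sum_i\|d_i\|^2-2\|G\|^2+\sum_i\|G_{S+i}\|^2\le\kappa+\kappa^3\le2\kappa^3 .$$
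Thus $D(S)^2\le\|W\|^2\le2\kappa^2D(S)+4\kappa^4$, which forces $D(S)\le4\kappa^2$.

*Step 3: summation.* Let $V(t)=\operatorname{Ave}_{|S|=t}\|Z_S\|^2$. Then $V(0)=0$, and Step 2 gives
$$V(t+2)-2V(t+1)+V(t)=\binom{p-t}2^{-1}\operatorname*{Ave}_{|S|=t}D(S)\le4\kappa^2\binom{p-t}2^{-1}.$$
Multiply by $a-1-t$ and sum over $0\le t\le a-2$. Since $a\le p/2$, this yields $V(a)-aV(1)\le16\kappa^2a^2/p^2$. The average in part (a) equals
$$V(a)-aV(1)+\frac{a(a-1)}{p(p-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle .$$
The last sum is at most $\kappa^2$ by (A.2) with $S=\varnothing$. This proves (a).

*Step 4: a single proxy.* Put $r_{ki}=\|E(\boldsymbol\psi_k\mid X_i)\|^2$. Then $\|\Gamma_{ki}\|_{\rm op}^2\le r_{ki}\le r_{kk}$, and $\sum_ir_{ki}\le\kappa L$ by (A.2). Let $\pi(k)$ maximize $r_{ki}$ over $i\in\mathcal A$, with $\pi(k)=k$ on $\mathcal A$. Put $R_k=\sum_{i\in\mathcal A\setminus\pi(k)}r_{ki}$. By maximality,
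$$R_k^2\le\sum_{i\in\mathcal A}r_{ki}\sum_{j\in\mathcal A\setminus i}r_{kj},\qquad\text{so}\qquad\operatorname{Ave}\sum_kR_k^2\le\kappa^2L^2a^2/p .$$
By Markov's inequality, $\max_k\kappa R_k\le\varepsilon^2/4$ except on a fraction $16\kappa^4L^2a^2/(p\varepsilon^4)$ of the sets.

Now sum part (a) over all entries of all dictionaries. Except on a further fraction $68\kappa^2La^2/(p\varepsilon^2)$, we have $\|Z_{\mathcal A}-\sum_{j\in\mathcal A}Z_j\|\le\varepsilon/2$ for all $k$ and $Z\in\mathcal Z_k$. Finally, (A.1) gives $\|\sum_{i\in\mathcal A\setminus\pi(k)}Z_i\|^2\le\kappa R_k$. Both inequalities in (2.1) follow. □

**PROOF OF THEOREM 2.2.** We use two published results. First, by Klartag (2023), every locally Lipschitz $F$ satisfies

$$\operatorname{Var}F(\mathbf x)\le c_PE|\nabla F(\mathbf x)|^2,\qquad1\le c_P\le C\log p. \tag{A.4}$$

Second, an isotropic log-concave law on $\mathbb R^m$ is within $Cms$ in total variation of its convolution with $N(0,s^2I_m)$. This is Proposition 10 of Eldan and Klartag (2008). We use it for smoothing, as in Meckes and Meckes (2014).

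*Step 1: smoothing.* Let $\mu$ be log-concave on $\mathbb R^m$, where $m\le a+1$, with covariance $\Sigma_0\succeq I_m/\lambda$. Let $0<t\le1$. After whitening, the second result shows that convolution with $N(0,t\Sigma_0)$ moves $\mu$ by at most $Cm\sqrt t$. A shift by $v$ moves $N(0,t\Sigma_0)$ by at most $|v|(\lambda/t)^{1/2}$, so convolution with $N(0,t^2I_m)$ moves it by at most $(\lambda mt)^{1/2}$. Convolution contracts total variation, and the triangle inequality gives

$$d_{\rm TV}\{\mu,\mu*N(0,t^2I_m)\}\le Ca\sqrt t. \tag{A.5}$$

Let $\mathcal H(S)$ consist of the convolutions of measurable functions $\mathbb R^S\to[0,1]$ with the $N(0,t^2I)$ density. Bessel's inequality for Hermite polynomials gives the pointwise Frobenius bounds

$$|\nabla^rh|^2\le r!\,t^{-2r},\qquad h\in\mathcal H(S). \tag{A.6}$$

For $h\in\mathcal H(\mathcal A)$ and $j\in\mathcal A$, put $h^j(u)=Eh(u,\mathbf x_{\mathcal A\setminus j})$, with $u$ in position $j$. Then $h^j\in\mathcal H(\{j\})$. For $Z$ with mean zero, define
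$$N_1(Z,S)=\sup_{h\in\mathcal H(S)}|\langle Z,h\rangle|,\qquad N_2(Z,\mathcal A)=\sup_{h\in\mathcal H(\mathcal A)}\Big|\Big\langle Z,h-\sum_{j\in\mathcal A}h^j(X_j)\Big\rangle\Big| .$$

*Step 2: a first order bound.* We claim that

$$\operatorname*{Ave}_{|S|=m}N_1(Z,S)^2\le c_Pt^{-2}(m/p)\|Z\|^2. \tag{A.7}$$

Choose any $h_S\in\mathcal H(S)$ for each $S$. Put $w_S=\langle Z,h_S\rangle$, $\omega=\operatorname{Ave}w_S^2$ and $F=\operatorname{Ave}w_Sh_S$. Only sets containing $i$ contribute to $\partial_iF$. By Cauchy–Schwarz, $(\partial_iF)^2\le(m/p)\operatorname{Ave}w_S^2(\partial_ih_S)^2$. By (A.4) and (A.6),
$$\omega^2=\langle Z,F\rangle^2\le\|Z\|^2c_Pt^{-2}(m/p)\,\omega .$$
Taking suprema over the $h_S$ proves (A.7).

*Step 3: a second order bound.* We claim that

$$\operatorname*{Ave}_{|\mathcal A|=a}N_2(Z,\mathcal A)^2\le Cc_P^2t^{-6}(a^3/p^2)\|Z\|^2. \tag{A.8}$$

Choose $h_{\mathcal A}\in\mathcal H(\mathcal A)$, and define $w_{\mathcal A}$, $\omega$ and $F$ as in Step 2, with $h_{\mathcal A}-\sum_jh_{\mathcal A}^j$ in place of $h_S$. Put $\omega_i=\operatorname{Ave}w_{\mathcal A}^2I(i\in\mathcal A)$, so that $\sum_i\omega_i=a\omega$. We have $\partial_iF=Q_i(X_i)$, where
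$$Q_i(u)=\operatorname{Ave}\,w_{\mathcal A}I(i\in\mathcal A)\big\{\partial_ih_{\mathcal A}(u,\mathbf x_{\mathcal A\setminus i})-E\,\partial_ih_{\mathcal A}(u,\mathbf x_{\mathcal A\setminus i})\big\}.$$

For fixed $u$, both $Q_i(u)$ and $Q_i'(u)$ are functions of $\mathbf x_{-i}$ with mean zero. Their derivatives in coordinate $j$ involve only sets containing both $i$ and $j$, which form a fraction at most $(a/p)^2$. By Cauchy–Schwarz and (A.6), both functions have squared gradient at most $\Lambda_i=6t^{-6}(a/p)^2\omega_i$. Applying (A.4) to each function and to its square bounds its fourth moment by $5c_P^2\Lambda_i^2$.

It remains to substitute $u=X_i$. For $u\in[r,r+1]$ we have $Q_i(u)^2\le2\int_r^{r+1}(Q_i^2+Q_i'^2)$. Another use of Cauchy–Schwarz gives
$$EQ_i(X_i)^2\le Cc_P\Lambda_i\sum_{r\in\mathbb Z}\Pr(r\le X_i<r+1)^{1/2}\le Cc_P\Lambda_i .$$
The last series is bounded because $\sum_r(1+r^2)\Pr(r\le X_i<r+1)\le C$. Now (A.4) yields $\operatorname{Var}F\le Cc_P^2t^{-6}(a^3/p^2)\omega$, and (A.8) follows as in Step 2.

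*Step 4: comparison of the two laws.* Let $\varphi_t$ be the $N(0,t^2)$ density and put $Z^{k,s}=\varphi_t(s-X_k)-E\varphi_t(s-X_k)$. Cauchy–Schwarz with the weight $1+s^2$ gives $\int\|Z^{k,s}\|\,ds\le Ct^{-1/2}$. For $r=1,2$, let $n_r(k,S)=\int N_r(Z^{k,s},S)\,ds$. By Minkowski's inequality,

$$\operatorname*{Ave}_{|S|=m}n_1(k,S)^2\le Cc_Pt^{-3}m/p,\qquad\operatorname*{Ave}_{|\mathcal A|=a}n_2(k,\mathcal A)^2\le Cc_P^2t^{-7}a^3/p^2. \tag{A.9}$$

For $k\notin S$, every $h\in\mathcal H(S+k)$ has the form $h(\mathbf x_{S+k})=\int\varphi_t(s-X_k)h_s(\mathbf x_S)\,ds$ with $h_s\in\mathcal H(S)$. In particular,

$$|Eh(\mathbf x_{\mathcal A})-Eh^j(X_j)|\le n_1(j,\mathcal A\setminus j),\qquad h\in\mathcal H(\mathcal A),\ j\in\mathcal A. \tag{A.10}$$

Fix $k\notin\mathcal A$ and $j\in\mathcal A$. Let $\mu$ be the law of $\mathbf x_{\mathcal A+k}$, and let $\mu'$ be the law after $\mathbf x_{\mathcal A\setminus j}$ is replaced by an independent copy. Both are log-concave with covariance at least $I/\lambda$. For $h\in\mathcal H(\mathcal A+k)$,
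$$\int h\,d(\mu-\mu')=\int\langle Z^{k,s},h_s-h_s^j\rangle\,ds+\int E\varphi_t(s-X_k)\;E(h_s-h_s^j)\,ds .$$
In the first integral, write $h_s-h_s^j=(h_s-\sum_{i\in\mathcal A}h_s^i)+\sum_{i\in\mathcal A\setminus j}h_s^i$. In the second, use (A.10). Together with (A.5), this gives

$$d_{\rm TV}(\mu,\mu')\le Ca\sqrt t+n_1(j,\mathcal A\setminus j)+n_2(k,\mathcal A)+\sum_{i\in\mathcal A\setminus j}n_1(k,\{i\}). \tag{A.11}$$

For $k=j\in\mathcal A$, (A.5) and (A.10) give the same bound without its last two terms.

*Step 5: counting exceptional sets.* Take $t=c(\eta/a)^2$, so that the first term of (A.11) is at most $\eta/4$. We discard three families of sets.

First, discard $\mathcal A$ if $n_1(j,\mathcal A\setminus j)>\eta/4$ for some $j\in\mathcal A$. At least half of the sets of size $a-1$ avoid a given $j$. By (A.9), the discarded fraction is at most $Cc_Pt^{-3}a^2/(p\eta^2)$.

Second, discard $\mathcal A$ if $n_2(k,\mathcal A)>\eta/4$ for some $k$. By (A.9) and a union bound over all $k$, this fraction is at most $Cc_P^2t^{-7}a^3/(p\eta^2)$.

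Third, let $B_k=\{i:n_1(k,\{i\})>\eta/(4a)\}$. By (A.9) with $m=1$, $|B_k|\le Cc_P(a/\eta)^8$. Discard $\mathcal A$ if it contains two members of some $B_k$. This fraction is at most $\sum_k(a|B_k|/p)^2$.

Each of the three fractions is at most $Cc_P^2(a/\eta)^{18}/p$. For a remaining set and $k\notin\mathcal A$, let $\pi(k)$ be the member of $\mathcal A\cap B_k$, or any member of $\mathcal A$ if there is none. With $j=\pi(k)$, each of the four terms of (A.11) is at most $\eta/4$. This proves (a).

*Step 6: regularity.* Let $j=\pi(k)$ and $Z\in\mathcal Z_k$. For every $F$, Cauchy–Schwarz gives
$$\Big|\int F\,d(\mu-\mu')\Big|^2\le2\eta\int F^2\,d(\mu+\mu').$$
The function $F=(Z-Z_j)\operatorname{sgn}(Z_{\mathcal A}-Z_j)$ has mean $E|Z_{\mathcal A}-Z_j|$ under $\mu$ and mean zero under $\mu'$. Hence $E|Z_{\mathcal A}-Z_j|\le2\sqrt\eta$.

For $i\in\mathcal A\setminus j$ and $Z'\in\mathcal Z_i$, the function $F=ZZ'$ also has mean zero under $\mu'$. Condition (C4) gives $EZ^4\le2K^4$, and likewise for $Z'$, so $\|\Gamma_{ki}\|_{\rm op}^2\le6K^4\eta$. Taking $\eta=\varepsilon^2/(6aK^4)$ proves (b). □

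**PROOF OF THEOREM 3.1.** Since $\delta\le1\le f$, we have $n\ge C_2\log p$. By Bernstein's inequality, with probability at least $1-C/p$, all entries of $\hat\Sigma-\Sigma$, $\hat{\mathbf u}_\ell-\mathbf u_\ell$ and $\hat p_\ell-p_\ell$ are at most $CK^2(\log p/n)^{1/2}$ in absolute value.

The vector $\boldsymbol\beta_\ell$ in (3.1) satisfies $\|\boldsymbol\beta_\ell\|_1\le(a\lambda)^{1/2}$, and $\nu_{\mathcal A}=0$. For large $C_1$ it is therefore feasible, which implies $\|\hat{\boldsymbol\alpha}_\ell\|_1\le\|\boldsymbol\beta_\ell\|_1$. Thus
$$\|\Sigma(\hat{\boldsymbol\alpha}_\ell-\boldsymbol\beta_\ell)\|_\infty\le2\varpi_n+2\|\hat\Sigma-\Sigma\|_\infty\|\boldsymbol\beta_\ell\|_1\le4\varpi_n .$$
By (C5), $\max_k|\hat m_k^{1/2}-(m_k^I)^{1/2}I(k\in\mathcal A)|\le Cf\varpi_n$. For large $C_2$ this is less than $\sqrt\delta/2$. □

**PROOF OF THEOREM 4.1.** Put $e_n=K^2\{(L+\log p)/n\}^{1/2}$. Since $\delta\le H$, (4.3) makes $e_n$ small when $C_0$ is large. Apply Bernstein's inequality over $1/4$-nets of the unit spheres [Vershynin (2018), Sections 2.8 and 4.4]. With probability at least $1-C/p$, the sample averages of $\boldsymbol\psi_k$, $\boldsymbol\psi_k\boldsymbol\psi_j^T$, $\boldsymbol\psi_kI_\ell$ and $I_\ell$ are all within $Ce_n$ of their means in operator norm.

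On this event, the inverse square root of each sample dictionary covariance is within $Ce_n$ of the identity. Hence $\|\hat\Gamma_{kj}-\Gamma_{kj}\|_{\rm op}\le Ce_n$ and $|\hat U_k-U_k|\le Ce_n$. It follows that $\max_k|(\hat m_k^\circ)^{1/2}-(m_k^\circ)^{1/2}|\le Ce_n$.

For large $C_0$, (4.3) gives $b+C\varepsilon+Ce_n<\sqrt\gamma$ and $(1-\rho^2)\sqrt\delta\ge2\sqrt\gamma$. By Proposition 4.1, $\hat m_k^\circ$ is below $\gamma$ outside $\mathcal A$ and above $\gamma$ on $\mathcal A$. □

**PROOF OF THEOREM 4.2.** In case (a), each dictionary spans all centered functions of its predictor. Thus $b=0$ and $|U_k|^2\ge m_k^I$. Both $L$ and $K$ are bounded in terms of $p_0$, and (C6) holds with $1-\rho^2=1/\kappa$. Apply Theorems 2.1(b) and 4.1 with $\varepsilon=c\sqrt\delta$.

In case (b), every $Z\in\mathcal Z_k$ is bounded by $\sqrt{2L}$, so (C4) holds with $K^2=3L$. We show that, for every response,

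$$b\le CL^{-1/5},\qquad|U_j|\ge(m_j^I)^{1/2}-CL^{-1/5}. \tag{A.12}$$

Fix $j$ and $\ell$. Let $r(X_j)$ be $E(I_\ell\mid X_j)$ minus its mean on the slice of $X_j$. Then $r/\sqrt{p_\ell}$ is the $\ell$th entry of $\mathbf r_j$. We have $|r|\le1$, and $r$ has mean zero on each slice.

Call a slice *long* if its length exceeds $L^{-2/5}$, and *short* otherwise. At most $2L^{3/5}+2$ long slices meet $[-L^{1/5},L^{1/5}]$. By Chebyshev's inequality, the long slices have total probability at most $CL^{-2/5}$. Subtracting a constant from $X_j$ on each short slice, and using Cauchy–Schwarz on the long ones, gives $|E(X_jr)|\le CL^{-1/5}$. Since $|u_{\ell,j}-E(X_jr)|\le|E(\boldsymbol\psi_jI_\ell)|$, the second part of (A.12) follows.

For the first part, note that $E(\boldsymbol\psi_jr)=0$. For $k\ne j$, put $\chi(X_k)=\operatorname{sgn}E(r\mid X_k)$. Then
$$|E(\boldsymbol\psi_kr)|^2\le\|E(r\mid X_k)\|^2\le E\{\chi(X_k)r(X_j)\}.$$
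Let $q(s,u)$ be the density of $(X_k,X_j)$. Isotropic log-concave densities on $\mathbb R^2$ have a common envelope $Ce^{-c|z|}$ [see Kim and Samworth (2016)]. By (C2), $q$ has such an envelope. Each $q(s,\cdot)$ is unimodal, so its total variation is at most $Ce^{-c|s|}$. Hence the functions
$$G(u)=\int\chi(s)q(s,u)\,ds,\qquad q_j(u)=\int q(s,u)\,ds$$
have total variation at most $C$, and $|G|\le q_j$.

On a short slice $B$, choose $u_B\in B$ with $q_j(u_B)>0$ and put $c_B=G(u_B)/q_j(u_B)\in[-1,1]$. Writing $\operatorname{osc}_B$ for the oscillation on $B$, we have
$$\Big|\int_BrG\Big|=\Big|\int_Br(G-c_Bq_j)\Big|\le L^{-2/5}(\operatorname{osc}_BG+\operatorname{osc}_Bq_j).$$
On a long slice, $|\int_BrG|\le\Pr(X_j\in B)$. Summing over slices gives $E\{\chi(X_k)r(X_j)\}\le CL^{-2/5}$, which completes (A.12).

For large $C_1$, (A.12) gives $\min_{k\in\mathcal A}|U_k|^2\ge\delta/4$ and makes $b^2$ a small multiple of $\delta$. If $n\ge C\delta^{-9}\log p$, then $K^4(L+\log p)/n$ is also a small multiple of $\delta$. Apply Theorem 4.1 with $\delta/4$ in place of $\delta$ and with $\varepsilon=c\sqrt\delta$. Theorem 2.2(b) bounds the exceptional fraction, because $K^2/\varepsilon\le C\delta^{-3}$. □
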